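\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\UH}{\mathcal{UHIT}}
\newcommand{\IUH}{\mathcal{IUH}}
\newcommand{\Fth}{\mathcal{F}_3}
\newcommand{\slc}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\NV}{NV}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\pagestyle{headings}

\title{The number of variables of unsatisfiable hitting clause-sets with large literal degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A clause-set is \emph{hitting} if any two of its clauses clash. The unsatisfiable hitting clause-sets form the class $\UH$, and they correspond to partitions of the boolean cube into subcubes. The \emph{deficiency} is the number of clauses minus the number of variables. Let $\NV_d(k)$ be the largest number of variables of an $F \in \UH$ of deficiency $k$ in which every literal occurs at least $d$ times. Kullmann and Zhao proved $\NV_2(3) = 7$. Their conjecture $\NV_2(k) = 4k-5$ for $k \ge 2$ follows from a recent bound for irreducible subcube partitions.

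We show how the factor $4$ falls as $d$ grows. First, $\NV_3(k) = 2k-3$ for all $k \ge 12$. Our main result is that the factor reaches its least possible value $1$ at a finite degree: for $d \ge 3000$ and $k \ge 3d-2$,
\[ k - 2d + 4 \;\le\; \NV_d(k) \;\le\; k - 1 - d/1200. \]
Here $3000$ cannot be replaced by $6$. The upper bounds come from inequalities which hold for every $F \in \UH$ with at least one variable, with an error term counting the rare literals. The main tool is a dimension argument for pairs of \emph{crossing variables}. It also shows that a clause-irreducible $F \in \UH$ with $n \ge 3$ variables, each occurring at least $400$ times in both signs, has more than $2.02\,n$ clauses, whereas the minimum without a degree condition is $2n-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

DNFs with pairwise contradictory terms, called disjoint or orthogonal, are a classical representation of boolean functions \cite{CH}. Their CNF counterparts are the hitting clause-sets, whose solutions can be counted directly \cite{Iwama}. We are concerned with the class $\UH$ of unsatisfiable hitting clause-sets, also studied as subcube partitions \cite{FHK}. Let $c(F)$ be the number of clauses, $n(F)$ the number of variables, and $\delta(F) := c(F) - n(F)$ the deficiency. Every $F \in \UH$ is minimally unsatisfiable, so $\delta(F) \ge 1$ by \cite{AL}. How large $n(F)$ can be for a given deficiency depends on the \emph{degrees} of the literals, that is, on their numbers of occurrences.

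\begin{definition}\label{def:NV}
For $d \in \NN$ let $\rho_d(F)$ be the number of literals over the variables of $F$ whose degree is less than $d$. For $k \in \NN$ let $\NV_d(k)$ be the supremum of $n(F)$ over all $F \in \UH$ with $\delta(F) = k$ and $\rho_d(F) = 0$, where $\sup \emptyset = -\infty$.
\end{definition}

\begin{example}\label{exp:chain}
For literals $y_1,\dots,y_m$ over different variables, the \textbf{chain}
\[ T(y_1,\dots,y_m) := \set{\set{y_1,\dots,y_{j-1},\ol{y_j}} : 1 \le j \le m} \cup \set{\set{y_1,\dots,y_m}} \]
is in $\UH$. Here $y_j$ has degree $m-j+1$ and $\ol{y_j}$ has degree $1$. Chains show $\NV_1(1) = +\infty$. By \cite{KB} we have $\NV_2(2) = 3$, attained by
\[ \Fth := \set{\set{1,2,3},\set{-1,-2,-3},\set{-1,2},\set{-2,3},\set{-3,1}}. \]
\end{example}

The Finiteness Conjecture of Kullmann and Zhao \cite{KZ11,KZ16} says that $\NV_2(k)$ is finite, and its strong form says $\NV_2(k) = 4k-5$ for $k \ge 2$. In \cite{KZ16} they proved the case $k=3$ and reduced the general case to \emph{clause-irreducible} clause-sets, a notion originating in the theory of covering systems \cite{Korec,BFF}. Following computations of Peitl and Szeider \cite{PS}, Filmus et al.\ \cite{FHK} conjectured that such a clause-set with $n \ge 3$ variables has at least $2n-1$ clauses. This was recently proved in \cite{Min}. Together with the reduction of \cite{KZ16} it yields $\NV_2(k) = 4k-5$ for all $k \ge 2$, and so we regard this value as known.

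We are not aware of earlier work on $\NV_d(k)$ for $d \ge 3$. Lower bounds come from two ways of combining $H, H' \in \UH$, which may share variables. Write $C \ovee H := \set{C \cup D : D \in H}$.
\begin{itemize}
\item The \textbf{simple join} is $(\set{v} \ovee H) \cup (\set{\ol v} \ovee H')$ for a new variable $v$. It is used in \cite{KZ16} for the lower bound $4k-5$.
\item The \textbf{$\Fth$-join} takes a copy of $\Fth$ on three new variables, and replaces its two clauses $C, C'$ of length $3$ by $C \ovee H$ and $C' \ovee H'$.
\end{itemize}
Both results are in $\UH$, and the degrees of the old literals add up. The new literals have degree $c(H)$ or $c(H')$ in a simple join, and $c(H)+1$ or $c(H')+1$ in an $\Fth$-join. A simple join adds one variable and no clause, while an $\Fth$-join adds three variables and three clauses.

\begin{lemma}\label{lem:lower}
We have the following lower bounds.
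\begin{enumerate}
\item\label{low3} $\NV_3(k) \ge 2k-3$ for $k \ge 12$.
\item\label{low6} $\NV_6(23t) \ge 25t-3$ for $t \in \NN$.
\item\label{lowd} $\NV_d(k) \ge k-2d+4$ for $d \ge 2$ and $k \ge 3d-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every join below uses variables which occur nowhere else.

Part \ref{low3}: For each of $t$ variables $v$ take three copies of $\set{\set{v},\set{\ol v}}$. For $0 \le g \le \lfloor 3t/2 \rfloor - 1$, distribute the $3t$ copies into $g+1$ groups with at least two members each. Combine each group by $\Fth$-joins, and then combine the groups by $g$ simple joins. All degrees are at least $3$, the deficiency is $k = 5t-g$, and there are $t + 3(3t-1-g) + g = 2k-3$ variables. The choice $t=3$ gives $k = 12,\dots,15$, and $t \ge 4$ gives all larger $k$.

Part \ref{low6}: Take variables $a_i$, with $i$ modulo $6t$, and $b_1,\dots,b_t$. Combine the chains $T(a_i,\ol{a_{i+1}},\ol{a_{i+2}},b_{\lceil i/6\rceil})$, $1 \le i \le 6t$, by $\Fth$-joins. Then $a_i$ has degree $4+1+1$, $\ol{a_i}$ has degree $1+3+2$, and all other degrees are at least $6$ as well. The deficiency is $30t-7t$, and there are $7t+3(6t-1)$ variables.

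Part \ref{lowd}: Let $m := k-2d+1 \ge d-1$. Take $T(1,\dots,m)$ and $T(m,m-1,\dots,m-d+2)$, together with their two copies in which all literals are complemented. These four chains have at least $d$ clauses each; combine them by three simple joins. The literals $\pm j$ have degree $m-j+2 > d$ for $j \le m-d+1$, and degree $d+2$ for $m-d+2 \le j \le m$. There are $2m+2+2d$ clauses and $m+3 = k-2d+4$ variables, so the deficiency is $k$. \qed
\end{proof}

We show that Part \ref{low3} is exact (Corollary \ref{cor:NV3}). Our main result is that for $d \ge 3000$, Part \ref{lowd} is exact up to the constant in front of $d$ (Corollary \ref{cor:main}):
\[ \NV_d(k) = k - \Theta(d) \qquad \text{uniformly for } d \ge 3000,\ k \ge 3d-2. \]
Both results follow from inequalities without degree assumptions. For every $F \in \UH$ with $n(F) \ge 1$ and deficiency $k$, Theorems \ref{thm:small} and \ref{thm:large} give
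\begin{align*}
n(F) &\le 4k-5+\tfrac54\,\rho_2(F),\\
n(F) &\le 2k-3+\tfrac12\,(\rho_2(F)+\rho_3(F)),\\
n(F) &< k-1+\rho_{3000}(F).
\end{align*}
The first line contains the bound $4k-5$. The third says that any excess of the number of variables over the deficiency is accounted for by literals of bounded degree. For $4 \le d < 3000$ we do not determine the factor of $k$; we show that it lies between $1$ and $\min(2,\frac{d+2}{d-2})$.

Section \ref{sec:split} treats the splitting of variables and introduces crossing variables. Section \ref{sec:reduction} reduces degree inequalities to the irreducible case, where the bound $2n-1$ yields the results for small $d$. That argument only gives a factor tending to $1$. To reach $1$, we show in Section \ref{sec:increments} that the bound $2n-1$ improves by a constant factor when few literals are rare. The dimension count used there is taken from \cite{Min}. What we add is its analysis for two crossing variables (Lemma \ref{lem:pair}) and its use with a random order. Section \ref{sec:large} completes the proof.

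\section{Preliminaries}
\label{sec:prelim}

Our notation follows \cite{KZ16}. Variables are elements of $\NN = \set{1,2,\dots}$, literals are non-zero integers, and $\ol x := -x$. A \textbf{clause} is a finite set of literals without a complementary pair, $\bot$ is the empty clause, and a \textbf{clause-set} is a finite set of clauses. Two clauses \textbf{clash} if one contains the complement of a literal of the other. We write $\var(\cdot)$ for the underlying variables, and $\lit(V)$ for the literals over a set $V$ of variables. For a literal $x$ and a variable $v$ let
\[ F_x := \set{C \in F : x \in C}, \qquad \ld_F(x) := \abs{F_x}, \qquad F[v] := F_v \cup F_{\ol v}. \]

We work with real functions on the set $\set{0,1}^V$ of assignments, where $V$ is finite and contains the variables under consideration. Let $f_x$ be the indicator function of ``$x$ is false''. For a clause $C$ and a clause-set $X$ let
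\[ f_C := \prod_{x \in C} f_x, \qquad f_X := \sum_{C \in X} f_C. \]
The functions $f_C$ are called \textbf{cubes}. We have $F \in \UH$ iff $f_F = 1$, and then $\sum_{C \in F} 2^{-\abs{C}} = 1$.

For $F \in \UH$ and $v \in \var(F)$, the \textbf{occurrence function} is $\chi_v := f_{F[v]}$. It is non-zero and $\set{0,1}$-valued. Since it equals $1 - f_{F \sm F[v]}$, it does not depend on $v$. Setting a literal of $v$ to false gives
\begin{equation}\label{eq:chi}
\chi_v = \sum_{C \in F_x} f_{C \sm \set{x}} \qquad \text{for } x \in \set{v,\ol v}.
\end{equation}
In particular, $v$ occurs in both signs.

A clause-set $G \in \UH$ is \textbf{(clause-)irreducible} if there is no $X \subset G$ with $1 < c(X) < c(G)$ such that $f_X$ is a cube. The class of these $G$ is $\IUH$. We need the following known facts.

\begin{theorem}[\cite{KZ16,Min}]\label{thm:known}
Consider $G \in \IUH$ with $G \ne \set{\bot}$.
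\begin{enumerate}
\item\label{known1} Either $G = \set{\set{v},\set{\ol v}}$ for some $v$, or $n(G) \ge 3$. In the second case $\rho_2(G) = 0$, and all clauses have length at least $2$.
\item\label{known2} If $\delta(G) = 2$, then $G$ is isomorphic to $\Fth$.
\item\label{known3} $c(G) \ge 2n(G)-1$.
\end{enumerate}
\end{theorem}
Parts \ref{known1} and \ref{known2} are in \cite[Section 5.2]{KZ16}. Part \ref{known3} is \cite[Theorem 1.1]{Min} for $n(G) \ge 3$, and is trivial for $n(G)=1$.

We also use the Caro--Wei inequality \cite{Caro,Wei}: a graph with independence number $\alpha$ satisfies $\sum_v 1/(\deg(v)+1) \le \alpha$. By convexity, a graph of average degree at most $4$ therefore has at most $5\alpha$ vertices. The next lemma is a standard tournament argument.

\begin{lemma}\label{lem:five}
A clause $C$ of $F \in \UH$ contains at most five literals of degree at most $3$.
\end{lemma}
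\begin{proof}
Fix an assignment $\varphi$ falsifying $C$. For $x \in C$ let $D_x \ne C$ be the clause falsified after flipping $\var(x)$. Exactly one literal of $D_x$ is true under $\varphi$, namely $\ol x$. So for $x \ne y$ the clauses $D_x, D_y$ differ, and their clash forces $x \in D_y$ or $y \in D_x$. A literal of $C$ of degree at most $3$ lies in at most two of the clauses $D_y$. If there are $s$ such literals, then $\binom s2 \le 2s$, and so $s \le 5$. \qed
\end{proof}

For a function $g$ on $\set{0,1}^V$ and $S \sse V$, let $\slc{g}{S}$ be the span of the functions on $\set{0,1}^S$ obtained from $g$ by fixing all other variables. Its dimension $\rk_S(g)$ is the rank of $g$ viewed as a matrix, with rows indexed by $\set{0,1}^S$ and columns by $\set{0,1}^{V \sm S}$.

A non-zero $g$ is represented by a unique multilinear polynomial. The irreducible factors of this polynomial involve pairwise disjoint sets of variables, which we call the \textbf{blocks} of $g$. Let $E(g)$ be the union of the blocks of size at least $2$. We say that $S$ \textbf{separates} a set $B$ if both $B \cap S$ and $B \sm S$ are non-empty.

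\begin{lemma}\label{lem:blocks}
Let $g$ be non-zero and $\set{0,1}$-valued.
\begin{enumerate}
\item $\rk_S(g) = 1$ iff $S$ separates no block of $g$.
\item $u \in E(g)$ iff the two restrictions of $g$ at $u$ are non-zero and different.
\item $g$ is a cube iff $E(g) = \emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rank $1$ means that $g$ is the product of a function of $S$ and a function of $V \sm S$. So Part 1 follows from unique factorisation. As $g$ has only one non-zero value, the factor belonging to a block $\set{u}$ is a scalar multiple of $f_u$ or $f_{\ol u}$. Hence $\set{u}$ is a block iff one restriction at $u$ vanishes. Moreover, $u$ lies in no block iff the two restrictions agree. This gives Parts 2 and 3. \qed
\end{proof}

\section{Splitting and crossing variables}
\label{sec:split}

Sometimes the occurrences of one variable can be shared out between two variables. For partitions into subcubes of equal dimension, operations which increase the number of variables were studied by Tarannikov \cite{Tar}.

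\begin{definition}\label{def:split}
A variable $v$ of $G \in \UH$ is \textbf{splittable} if there is $X$ with $\emptyset \ne X \subsetneq G[v]$ such that $f_X$ does not depend on $v$. \textbf{Splitting} $v$ means renaming it, in the clauses of $X$ only, to a new variable $v'$. If no variable is splittable, then $G$ is \textbf{unsplittable}.
\end{definition}

\begin{lemma}\label{lem:split}
Splitting preserves the number of clauses and membership in $\UH$ and in $\IUH$. Every sequence of splittings terminates.
\end{lemma}
\begin{proof}
The renaming does not change $f_X$, so the result $G'$ satisfies $f_{G'} = 1$. Suppose that $f_{Y'}$ is a cube for some $Y' \sse G'$, and let $Y \sse G$ correspond to $Y'$. Identifying $v'$ with $v$ shows that the non-zero function $f_Y$ is a product of functions $f_x$, and hence a cube. So irreducibility is preserved. Finally, a splitting increases the number of variables and keeps the total number of literal occurrences. \qed
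\end{proof}

The relation $u \in E(\chi_v)$ is used in \cite[Section 2.1]{Min}. We need its symmetric part.

\begin{definition}\label{def:cross}
Two variables $u,v$ of $G \in \UH$ \textbf{cross} if $u \in E(\chi_v)$ and $v \in E(\chi_u)$. A variable $u \in E(\chi_v)$ is a \textbf{pivot} of $v$ if both restrictions of $\chi_v$ at $u$ are cubes.
\end{definition}

In an unsplittable clause-set, variables which do not cross are arranged like the nodes of a decision tree:

\begin{lemma}\label{lem:laminar}
Let $G \in \UH$ be unsplittable, and let $I \ne \emptyset$ be a set of pairwise non-crossing variables of $G$. Then there are $\abs{I}+1$ literals $x \in \lit(I)$ whose sets $G_x$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Consider different $u,v \in I$, say with $v \notin E(\chi_u)$. If a restriction of $\chi_u$ at $v$ vanishes, then $G[u] \sse G_y$ for a literal $y$ of $v$. Otherwise $\chi_u$ does not depend on $v$. Then for each literal $x$ of $u$, the function $f_{G_x \cap G[v]} = f_x\chi_u\chi_v$ does not depend on $v$. As $v$ is not splittable, $G_x \cap G[v]$ is empty or equals $G[v]$.

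So whenever $x,y \in \lit(I)$ are different and $G_x$ meets $G_y$, we have $G_x \cup G_{\ol x} \sse G_y$ or $G_y \cup G_{\ol y} \sse G_x$. Thus the $2\abs{I}$ sets $G_x$ are distinct and form a forest under inclusion. If $G_x$ is a child of $G_y$, then $G_{\ol x}$ is contained in another child of $G_y$. Every inner node therefore has at least two children, and so more than half of the nodes are leaves. The leaves are pairwise disjoint. \qed
\end{proof}

\begin{lemma}\label{lem:pivots}
In an unsplittable $G \in \UH$, every variable has at most two pivots.
\end{lemma}
\begin{proof}
Let $u$ be a pivot of $v$. Then $\chi_v = f_uf_P + f_{\ol u}f_Q$ for clauses $P,Q$ without the variables $u,v$. Suppose that $P$ and $Q$ clash. Then the supports of the two summands have Hamming distance at least $2$. The support of a cube is connected, so for each $C \in G[v]$ the support of $f_C$ lies within one of them. Hence $f_uf_P = f_X$ for some $X$ with $\emptyset \ne X \subsetneq G[v]$, and $v$ is splittable, a contradiction.

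So $P$ and $Q$ do not clash. We have $E(\chi_v) \sse \set{u} \cup \var(P \triangle Q)$, and we are done if $\abs{P \triangle Q} \le 1$. Otherwise set any $y \in P \triangle Q$ to false. This yields $f_uf_{P \sm \set{y}} + f_{\ol u}f_{Q \sm \set{y}}$ with $P \sm \set{y} \ne Q \sm \set{y}$, which is not a cube. So in this case $u$ is the only pivot. \qed
\end{proof}

\section{Reducing degree inequalities to the irreducible case}
\label{sec:reduction}

A lower bound on the literal degrees is not inherited by the parts of a clause-factorisation in the sense of \cite{KZ16}. We therefore give each variable a value depending on its two degrees, and record the sizes of contracted factors as weights.

\subsection{Valuations}

\begin{definition}\label{def:val}
A \textbf{valuation} is a map $z : \NN^2 \to \RR$ with
\[ z(a+a',b+b') \le z(a,b) + z(a',b'). \]
For $G \in \UH$ and \textbf{weights} $w : G \to \NN$, let $w(X) := \sum_{C \in X} w(C)$ for $X \sse G$, and
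\[ z(G,w) := \sum_{v \in \var(G)} z\bigl(w(G_v),w(G_{\ol v})\bigr). \]
If all weights are $1$, we write $z(G)$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Consider a valuation $z$ and $h : \NN \to \RR$ with $h(1) = 0$. Assume that
\begin{equation}\label{eq:node}
z(G,w) \le h(w(G)) - \sum_{C \in G} h(w(C))
\end{equation}
for all unsplittable $G \in \IUH$ with $G \ne \set{\bot}$ and all weights $w$. Then $z(F) \le h(c(F))$ for all $F \in \UH$.
\end{lemma}
\begin{proof}
A splitting, with the weights carried along, does not decrease $z(G,w)$. So by Lemma \ref{lem:split}, inequality \eqref{eq:node} holds for all $G \in \IUH$ with $G \ne \set{\bot}$.

We use induction on $c(F)$, the case $F = \set{\bot}$ being trivial. Otherwise consider those $G \in \UH$ with $c(G) \ge 2$ for which every clause of $F$ contains a clause of $G$. One of them is $F$; choose one with the fewest clauses. It is irreducible: if $f_X = f_D$ for a clause $D$ and $X \subset G$ with $1 < c(X) < c(G)$, then we could replace $X$ by $D$.

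Every clause of $F$ contains exactly one clause of $G$, and so $f_C = \sum_{C \sse D \in F} f_D$ for $C \in G$. Hence $H_C := \set{D \sm C : C \sse D \in F}$ is in $\UH$. Put $w(C) := c(H_C)$. Then $w(C) < w(G) = c(F)$, and
\[ \ld_F(x) = w(G_x) + \sum_{C \in G} \ld_{H_C}(x) \]
for every literal $x$. In $G$ and in each $H_C$, a variable occurs in both signs or not at all. Therefore $z(F) \le z(G,w) + \sum_C z(H_C)$. By \eqref{eq:node} and the induction hypothesis, this is at most $h(c(F))$. \qed
\end{proof}

\subsection{Small degrees}

\begin{theorem}\label{thm:small}
Consider $F \in \UH$ with $F \ne \set{\bot}$, and let $k := \delta(F)$.
\begin{enumerate}
\item\label{small2} $n(F) \le 4k-5+\frac54\rho_2(F)$.
\item\label{small3} $n(F) \le 2k-3+\frac12(\rho_2(F)+\rho_3(F))$.
\item\label{smalld} If $d \ge 3$ and $\rho_d(F) = 0$, then $n(F) \le \frac{(d+2)k-3d}{d-2}$.
\end{enumerate}
\end{theorem}
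\begin{proof}
In each part we verify \eqref{eq:node}, using Theorem \ref{thm:known}. Let $n := n(G)$ and $c := c(G)$, and let $t$ be the number of clauses of weight at least $2$.

Part \ref{small2}: Let $z(a,b) := \min(a,2)+\min(b,2)$, and $h(s) := \frac{16}5s-4$ for $s \ge 2$. The right side of \eqref{eq:node} is $\frac{16}5c-4+\frac45t$. For $n=1$ we have $t \le c = 2$, so $z(G,w) = 2+t \le \frac{12}5+\frac45t$. For $n \ge 3$ we have $z(G,w) \le 4n \le \frac{16}5(2n-1)-4$. Lemma \ref{lem:reduce} gives $4n(F)-\rho_2(F) \le \frac{16}5(n(F)+k)-4$, which is the assertion.

Part \ref{small3}: Let $z(a,b) := \min(a,3)+\min(b,3)$, and $h(s) := 4s-6$ for $s \ge 2$. The right side of \eqref{eq:node} is $4c-6+2t$. For $n=1$ we have $z(G,w) \le 2+2t$. For $n \ge 3$ we have $z(G,w) \le 6n$, and $6n \le 4c-6$ unless $(n,c)$ is $(3,5)$ or $(4,7)$.

If $(n,c) = (3,5)$, then $G$ is isomorphic to $\Fth$, whose literals all have degree $2$. So $z(G,w) \le \min(12+3t,18) \le 14+2t$. If $(n,c) = (4,7)$ and $t \ge 1$, then $z(G,w) \le 24 \le 22+2t$. If $(n,c) = (4,7)$ and $t=0$, then all clause lengths lie in $\set{2,3,4}$, and
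\[ z(G,w) \le \sum_{C \in G}\abs{C} \le \sum_{C \in G}\frac{14-32\cdot2^{-\abs{C}}}{3} = \frac{98-32}{3} = 22. \]
Lemma \ref{lem:reduce} gives $6n(F)-\rho_2(F)-\rho_3(F) \le 4(n(F)+k)-6$, as required.

Part \ref{smalld}: Let $z(a,b) := 2$ if $a,b \ge d$, and $z(a,b) := 1$ otherwise. Let $h(s) := s-1+2\tau(s)$, where $\tau(s) := \max(s/d-1,0)$. As $\tau$ is superadditive, the right side of \eqref{eq:node} is at least $c-1 \ge n$. This suffices if no variable has value $2$. If $v$ has value $2$, then $G_v$ and $G \sm G_v$ both have weight at least $d$, and so
\[ \sum_{C \in G}\tau(w(C)) \le \tau(w(G_v))+\tau(w(G \sm G_v)) = \tau(w(G))-1. \]
The right side of \eqref{eq:node} is then at least $c+1 \ge 2n$. Since $c(F) \ge d$, Lemma \ref{lem:reduce} gives $2n(F) \le c(F)-3+2c(F)/d$, which rearranges to the assertion. \qed
\end{proof}

With Lemma \ref{lem:lower}, Part \ref{low3}, we obtain:

\begin{corollary}\label{cor:NV3}
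$\NV_3(k) \le 2k-3$ for all $k \ge 2$, with equality for all $k \ge 12$.
\end{corollary}

\section{Irreducible clause-sets with few rare literals}
\label{sec:increments}

Up to and including Theorem \ref{thm:key}, we fix $G \in \IUH$ with $n(G) \ge 3$, and let $V := \var(G)$. For $v \in V$ we have $1 < c(G_v) < c(G)$ by Theorem \ref{thm:known}. So $f_{G_v} = f_v\chi_v$ is not a cube, and therefore $E(\chi_v) \ne \emptyset$.

\subsection{Increments}

\begin{definition}\label{def:incr}
For $S \sse V$ and $X \sse G$, let $R_S(X)$ be the span of the functions $f_{C \cap \lit(S)}$, $C \in X$, on $\set{0,1}^S$. For $v \in V \sm S$ let
\[ K_v(S) := \set{g : \set{0,1}^S \to \RR \mid (f_v-f_{\ol v})\,g \in R_{S \cup \set{v}}(G)}. \]
The \textbf{increment} of $v$ at $S$ is $\kappa_v(S) := \dim K_v(S)$. For a linear order on $V$, let $S_v$ be the set of predecessors of $v$.
\end{definition}

Parts \ref{inc1} and \ref{inc2} of the next lemma are the argument of \cite[Section 2.2]{Min}. A related dimension bound for general product tensors is due to Lovitz and Petrov \cite{LP}.

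\begin{lemma}\label{lem:incr}
Consider $S \subset V$ and $v \in V \sm S$. Let $U_+ := R_S(G_v)$, $U_- := R_S(G_{\ol v})$ and $U_0 := R_S(G \sm G[v])$.
\begin{enumerate}
\item\label{inc1} For every linear order on $V$ we have $\sum_{u \in V}\kappa_u(S_u) = c(G)-1$.
\item\label{inc2} $\slc{\chi_v}{S} \sse U_+ \cap U_- \sse K_v(S)$. In particular $\kappa_v(S) \ge \rk_S(\chi_v) \ge 1$.
\item\label{inc3} If $r_++r_-+r_0 = 0$ with $r_i \in U_i$, then $r_+-r_- \in K_v(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $R_{S \cup \set{v}}(G) = f_vU_+ + f_{\ol v}U_- + U_0$. Averaging over the two values of $v$ maps this space onto $R_S(G)$, with kernel $(f_v-f_{\ol v})K_v(S)$. Furthermore $\dim R_\emptyset(G) = 1$, and $\dim R_V(G) = c(G)$ because the $f_C$ have disjoint supports. This proves Part \ref{inc1}. In Part \ref{inc2}, the first inclusion follows from \eqref{eq:chi}, and the second from the above description of $R_{S \cup \set{v}}(G)$. For Part \ref{inc3} note that $(f_v-f_{\ol v})(r_+-r_-) = 2f_vr_+ + 2f_{\ol v}r_- + r_0$. \qed
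\end{proof}

The bound $2n-1$ is proved in \cite{Min} by finding an order in which all increments except the first and the last are at least $2$. We now show that crossing variables with frequent literals force increments of at least $3$.

\begin{lemma}\label{lem:pair}
Assume that $u$ and $v$ cross, that $u$ is not a pivot of $v$, and that both literals of $u$ have degree at least $4$. Then there are two-element sets $P,Q \sse V \sm \set{u,v}$ such that every $S \sse V \sm \set{u,v}$ separating both $P$ and $Q$ satisfies
\[ \kappa_u(S) \ge 3 \quad\text{or}\quad \kappa_v(S \cup \set{u}) \ge 3. \]
\end{lemma}
\begin{proof}
As $u \in E(\chi_v)$ is not a pivot, there is a literal $x$ of $u$ such that setting $x$ to true in $\chi_v$ yields a non-zero function $\beta$ which is not a cube. Let $P$ consist of two variables from one block of $\beta$.

Divide $G_x$ into $X_+ := G_x \cap G_v$, $X_- := G_x \cap G_{\ol v}$ and $X_0 := G_x \sm G[v]$. For $i \in \set{+,-,0}$ let $g_i := \sum_{C \in X_i} f_{C \sm \lit(\set{u,v})}$. These functions are $\set{0,1}$-valued, and by \eqref{eq:chi}
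\begin{equation}\label{eq:three}
\chi_u = f_v\,g_+ + f_{\ol v}\,g_- + g_0.
\end{equation}
Since $c(G_x) \ge 4$, some $X_a$ has at least two clauses. By irreducibility $f_{X_a}$ is not a cube, so $g_a$ is not a cube. Let $Q$ consist of two variables from one block of $g_a$. Since $v \in E(\chi_u)$, at least two summands in \eqref{eq:three} are non-zero, so there is $b \ne a$ with $g_b \ne 0$.

Let $S$ separate $P$ and $Q$. Then $\rk_S(\beta) \ge 2$ and $\rk_S(g_a) \ge 2$ by Lemma \ref{lem:blocks}.

\emph{Case 1: the sum $\slc{g_+}{S}+\slc{g_-}{S}+\slc{g_0}{S}$ is direct.} Read \eqref{eq:three} as an equation $M = M_++M_-+M_0$ of matrices with rows indexed by $\set{0,1}^S$. The column space of $M_i$ is $\slc{g_i}{S}$. So there are projections $\Pi_i$ with $\Pi_iM = M_i$, and the row space of $M$ contains that of each $M_i$. The rows of $M_+$ vanish when $v$ is true, those of $M_-$ vanish when $v$ is false, and those of $M_0$ do not depend on $v$. Hence any two of these three row spaces intersect trivially, and
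\[ \kappa_u(S) \ge \rk_S(\chi_u) \ge \rk_S(g_a)+\rk_S(g_b) \ge 3. \]

\emph{Case 2: there are $r_i \in \slc{g_i}{S}$, not all zero, with $r_++r_-+r_0 = 0$.} Let $S' := S \cup \set{u}$. Every clause of $X_i$ contains $x$, so $f_xr_i \in R_{S'}(X_i)$. We apply Lemma \ref{lem:incr} to $v$ and $S'$. If $r_+ \ne r_-$, then Part \ref{inc3} gives $f_x(r_+-r_-) \in K_v(S')$. If $r_+ = r_-$, then $r_+ \ne 0$, and Part \ref{inc2} gives $f_xr_+ \in K_v(S')$.

In both cases, the linear map on $K_v(S')$ which sets $x$ to true has a non-trivial kernel. Its image contains $\slc{\beta}{S}$, because $\slc{\chi_v}{S'} \sse K_v(S')$. Thus $\kappa_v(S') \ge 1+\rk_S(\beta) \ge 3$. \qed
\end{proof}

\subsection{Random orders}

We order $V$ by independent times, uniformly distributed in $[0,1]$. Given that $v$ has time $p$, the other variables belong to $S_v$ independently with probability $p$. We write $q := 1-p$, and let
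\[ \lambda_v := \Pr[\kappa_v(S_v) = 1], \qquad \pi_v := \Pr[\kappa_v(S_v) \ge 3]. \]
Taking expectations in Lemma \ref{lem:incr}, Part \ref{inc1}, we get
\begin{equation}\label{eq:mean}
c(G)-1 \ge \sum_{v \in V}(2-\lambda_v+\pi_v).
\end{equation}

\begin{lemma}\label{lem:prob}
Let $\varepsilon := 11/240$.
\begin{enumerate}
\item\label{prob1} For all $v \in V$ we have $\lambda_v \le 2/3$ and $\lambda_v \le 4/(\abs{E(\chi_v)}+2)$.
\item\label{prob2} Assume that $u$ and $v$ cross, that neither is a pivot of the other, and that their four literals have degree at least $4$. Then $\pi_u+\pi_v \ge 2\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part \ref{prob1}: If $\kappa_v(S_v) = 1$, then $S_v$ separates no block of $\chi_v$. Hence
\[ \lambda_v \le \int_0^1\prod_B\bigl(p^{\abs{B}}+q^{\abs{B}}\bigr)\,dp, \]
where $B$ runs through the blocks of size at least $2$. There is at least one such block, so $\lambda_v \le \int_0^1(p^2+q^2)\,dp = 2/3$. Each factor is also at most $\max(p,q)^{\abs{B}-1} \le \max(p,q)^{\abs{B}/2}$. With $s := \abs{E(\chi_v)}$ this gives $\lambda_v \le 2\int_{1/2}^1p^{s/2}\,dp \le 4/(s+2)$.

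Part \ref{prob2}: Let $S$ contain each element of $V \sm \set{u,v}$ independently with probability $p$. Define
\[ a_u(p) := \Pr[\kappa_u(S) \ge 3], \qquad b_u(p) := \Pr[\kappa_u(S \cup \set{v}) \ge 3], \]
and define $a_v,b_v$ with the roles of $u,v$ exchanged. Then $\pi_u = \int_0^1(q\,a_u+p\,b_u)\,dp$, and likewise for $v$.

Two given two-element sets are both separated by $S$ with probability $4p^2q^2$, $pq$ or $2pq$, according to whether they share zero, one or two elements. Each of these is at least $4p^2q^2$. Lemma \ref{lem:pair}, applied to $(u,v)$ and to $(v,u)$, gives $a_u+b_v \ge 4p^2q^2$ and $a_v+b_u \ge 4p^2q^2$. Therefore
\[ \pi_u+\pi_v \ge \int_0^1 8\min(p,q)\,p^2q^2\,dp = 16\int_0^{1/2}p^3(1-p)^2\,dp = \frac{11}{120}, \]
which equals $2\varepsilon$. \qed
\end{proof}

In the following theorem the literals of one clause $C_0$ are exempt from the degree condition, since in the application this clause may have arbitrarily large weight.

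\begin{theorem}\label{thm:key}
Consider an unsplittable $G \in \IUH$ with $n(G) \ge 3$, and $C_0 \in G$. Let $W$ be the set of variables $v$ of $G$ such that every literal in $\set{v,\ol v} \sm C_0$ has degree at least $400$. Then
\[ 1.3\,(n(G)-\abs{W})+2\abs{W} \le 0.99\,(c(G)-1). \]
\end{theorem}
\begin{proof}
Let $n := n(G)$ and $c := c(G)$. Every summand in \eqref{eq:mean} is at least $4/3$, which settles the case $W = \emptyset$. So assume $W \ne \emptyset$; then $c \ge 400$.

Let $\Gamma$ be the graph on $W$ whose edges are the crossing pairs, and let $\alpha \ge 1$ be its independence number. Lemma \ref{lem:laminar} yields $\alpha+1$ pairwise disjoint sets $G_x$ with $x \in \lit(W)$. At most one of them contains $C_0$, and the others have at least $400$ elements each. So
\begin{equation}\label{eq:alpha}
\alpha \le \frac{c}{400} \le \frac{c-1}{399}.
\end{equation}

The degree of $v$ in $\Gamma$ is at most $\abs{E(\chi_v)}$. By Lemma \ref{lem:prob}, Part \ref{prob1}, and the Caro--Wei inequality we get $\sum_{v \in W}\lambda_v \le 4\alpha$.

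Next we count the $v \in W$ with $\pi_v < \varepsilon$. If $v \in W$ has a literal of degree at most $3$, then this literal lies in $C_0$. By Lemma \ref{lem:five} there are at most five such variables. Let $W'$ be the set of the remaining $v \in W$ with $\pi_v < \varepsilon$. By Lemma \ref{lem:prob}, Part \ref{prob2}, every edge within $W'$ has one end which is a pivot of the other. By Lemma \ref{lem:pivots} there are at most $2\abs{W'}$ such edges, and hence $\abs{W'} \le 5\alpha$. Thus $\sum_{v \in W}\pi_v \ge \varepsilon(\abs{W}-5-5\alpha) \ge \varepsilon(\abs{W}-10\alpha)$.

Now \eqref{eq:mean} gives
\[ c-1 \ge \tfrac43(n-\abs{W})+(2+\varepsilon)\abs{W}-(4+10\varepsilon)\alpha. \]
We use $4+10\varepsilon < 4.5$ and \eqref{eq:alpha}, and multiply by $2/(2+\varepsilon) = 480/491$:
\[ \frac{640}{491}(n-\abs{W})+2\abs{W} \le \frac{480}{491}\Bigl(1+\frac{4.5}{399}\Bigr)(c-1) = \frac{193680}{195909}(c-1). \]
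Finally $640/491 > 1.3$ and $193680/195909 < 0.99$. \qed
\end{proof}

\begin{corollary}\label{cor:stability}
Consider $G \in \IUH$ with $n(G) \ge 3$, and let $r$ be the number of its variables which have a literal of degree less than $400$. Then
\[ 2n(G)-0.7\,r \le 0.99\,(c(G)-1). \]
In particular, $\rho_{400}(G) = 0$ implies $c(G) > 2.02\,n(G)$.
\end{corollary}
\begin{proof}
Split variables as long as possible, and apply Theorem \ref{thm:key} with any $C_0$. The descendants of a variable which was split contribute at least $2.6$ to the left side. A variable which was not split keeps its degrees. \qed
\end{proof}

For the extremal case $c(G) = 2n(G)-1$, a recursive description is announced without proof in \cite{Min}; it implies that some literal has degree $2$. Corollary \ref{cor:stability} does not rely on it, and yields linearly many literals of bounded degree throughout the range $c(G) \le 2.01\,n(G)$.

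\section{Large degrees}
\label{sec:large}

\begin{theorem}\label{thm:large}
For all $F \in \UH$ and all integers $d \ge 3000$,
\[ n(F) \le \delta(F)-1+\rho_d(F)-\frac1{100}\min\Bigl(c(F)-1,\frac d{12}\Bigr). \]
\end{theorem}
\begin{proof}
Let $m := d/12 \ge 250$ and $\mu(s) := \min(s-1,m)$. Define $h(s) := s-1-\mu(s)/100$ and
\[ z(a,b) := \begin{cases} 2 & \text{if } a,b \ge d,\\ \bigl(\min(a,d-1)+\min(b,d-1)\bigr)/d & \text{otherwise.}\end{cases} \]
We have $0 \le z(a,b) \le (\min(a,d)+\min(b,d))/d \le 2$. So the inequality of Definition \ref{def:val} is clear if one of the two summands on its right side is $2$. Otherwise it follows from $\min(a,d-1)+\min(a',d-1) \ge \min(a+a',d)$, valid for $a,a' \ge 1$. Thus $z$ is a valuation.

A variable with exactly $j$ literals of degree less than $d$ has value at least $2-j$, and so $z(F) \ge 2n(F)-\rho_d(F)$. The assertion therefore follows from $z(F) \le h(c(F))$, and it remains to verify \eqref{eq:node}.

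Consider $G$ and $w$ as in Lemma \ref{lem:reduce}. Let $n := n(G)$, $c := c(G)$ and $\sigma := \sum_{C \in G}\mu(w(C))$. The right side of \eqref{eq:node} is
\[ \Delta := c-1+\frac{\sigma-\mu(w(G))}{100}. \]
If some clause has $w(C)-1 \ge m$, then $\sigma \ge m$, and otherwise $\sigma = w(G)-c$. In both cases $\mu(w(G)) \le \sigma+c-1$, and hence
\begin{equation}\label{eq:Delta}
\Delta \ge 0.99\,(c-1).
\end{equation}

\emph{Case 1: $\sigma \ge 2m$.} By Theorem \ref{thm:known} we have
\[ \Delta \ge c-1+m/100 \ge c+1 \ge 2n \ge z(G,w). \]

In the remaining cases $\sigma < 2m$. Let $C_0$ be a clause of maximal weight. All other clauses $C$ then have $w(C)-1 < m$, and so $\sum_{C \ne C_0}(w(C)-1) \le \sigma < d/6$.

\emph{Case 2: $\sigma < 2m$ and $n \ge 3$.} Let $W$ be as in Theorem \ref{thm:key}. A variable outside $W$ has a literal $x \notin C_0$ of degree less than $400$. Then $w(G_x) < 400+d/6 \le 0.3\,d$, and the variable has value at most $1.3$. Theorem \ref{thm:key} and \eqref{eq:Delta} give $z(G,w) \le 0.99\,(c-1) \le \Delta$.

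\emph{Case 3: $\sigma < 2m$ and $n = 1$.} Let $a \le b$ be the two weights, so that $a-1 < m$. If also $b-1 < m$, then $z(a,b) < 2(m+1)/d < 0.99 \le \Delta$. Otherwise $\sigma = m+a-1$ and $\mu(w(G)) = m$, and therefore
\[ z(a,b) \le 1+\frac{a-1}{d} \le 1+\frac{a-1}{100} = \Delta. \]
By Theorem \ref{thm:known} there are no further cases. \qed
\end{proof}

If $\delta(F) \ge 2$ and $\rho_d(F) = 0$, then $F$ has a variable, and so $c(F) \ge 2d$. Together with Lemma \ref{lem:lower}, Part \ref{lowd}, we arrive at the main result:

\begin{corollary}\label{cor:main}
For $d \ge 3000$ and $k \ge 3d-2$ we have
\[ k-2d+4 \le \NV_d(k) \le k-1-\frac d{1200}, \]
and the upper bound holds for all $k \ge 2$. In particular $\lim_{k \to \infty}\NV_d(k)/k = 1$ for every $d \ge 3000$.
\end{corollary}
By Lemma \ref{lem:lower}, Part \ref{low6}, both the upper bound and the limit statement fail for every $d \le 6$.

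\section{Conclusion and outlook}
\label{sec:concl}

The bound $4k-5$ for minimal literal degree $2$ becomes $2k-3$ for degree $3$, which is exact for $k \ge 12$ (Corollary \ref{cor:NV3}). For degree $d \ge 3000$ and $k \ge 3d-2$ it becomes $k-\Theta(d)$ (Corollary \ref{cor:main}). Besides the results of \cite{KZ16,Min}, the proofs use the following tools:
\begin{itemize}
\item \emph{Splitting and crossing of variables} (Section \ref{sec:split}): after splitting, non-crossing variables are nested or disjoint.
\item \emph{Valuations} (Section \ref{sec:reduction}): they carry degree conditions through factorisations.
\item \emph{Increments of crossing variables} (Section \ref{sec:increments}): they improve the bound $2n-1$ by a constant factor when few literals are rare.
\end{itemize}

We have not optimised the constants. The least $d$ with $\NV_d(k)/k \to 1$ lies between $7$ and $3000$, and we expect the lower end to be correct:

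\begin{conjecture}
$\NV_7(k) < k$ for all $k \ge 2$.
\end{conjecture}

It also remains to find the factors of $k$ for $d = 4,5,6$, and the asymptotics of $k-\NV_d(k)$ for large $d$. For the first question one would need sharp bounds on the number of rare literals in irreducible clause-sets with about $2n$ clauses.

\begin{thebibliography}{99}

\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{Journal of Combinatorial Theory, Series A}, 43(2):196--204, 1986.

\bibitem{BFF} M.~A. Berger, A.~Felzenbaum, and A.~S. Fraenkel. Irreducible disjoint covering systems (with an application to boolean algebra). \emph{Discrete Applied Mathematics}, 29(2--3):143--164, 1990.

\bibitem{Caro} Y.~Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

\bibitem{CH} Y.~Crama and P.~L. Hammer. \emph{Boolean Functions: Theory, Algorithms, and Applications}. Cambridge University Press, 2011.

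\bibitem{FHK} Y.~Filmus, E.~A. Hirsch, S.~Kurz, F.~Ihringer, A.~Riazanov, A.~Smal, and M.~Vinyals. Irreducible subcube partitions. arXiv:2212.14685.

\bibitem{Min} Irreducible subcube partitions: minimum and maximum size. Communicated by Y.~Filmus. arXiv:2612.42118, December 2026.

\bibitem{Iwama} K.~Iwama. CNF satisfiability test by counting and polynomial average time. \emph{SIAM Journal on Computing}, 18(2):385--391, 1989.

\bibitem{KB} H.~Kleine B\"uning. On subclasses of minimal unsatisfiable formulas. \emph{Discrete Applied Mathematics}, 107(1--3):83--98, 2000.

\bibitem{Korec} I.~Korec. Irreducible disjoint covering systems. \emph{Acta Arithmetica}, 44(4):389--395, 1984.

\bibitem{KZ11} O.~Kullmann and X.~Zhao. On variables with few occurrences in conjunctive normal forms. In \emph{SAT 2011}, LNCS 6695, pages 33--46. Springer, 2011.

\bibitem{KZ16} O.~Kullmann and X.~Zhao. Unsatisfiable hitting clause-sets with three more clauses than variables. arXiv:1604.01288, April 2016.

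\bibitem{LP} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

\bibitem{PS} T.~Peitl and S.~Szeider. Are hitting formulas hard for resolution? \emph{Discrete Applied Mathematics}, 337:173--184, 2023.

\bibitem{Tar} Y.~Tarannikov. On the number of partitions of the hypercube $\mathbf{Z}_q^n$ into large subcubes. arXiv:2411.04479, 2024.

\bibitem{Wei} V.~K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

\end{thebibliography}

\end{document}
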